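# ONE-SIDED LINEARIZATION FOR JOINT MOMENT ESTIMATION IN LONGITUDINAL PROXIMAL CAUSAL INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Longitudinal proximal causal inference requires fitting $T$ coupled bridge functions. Neural-PCI fits them together by minimizing a kernel V-statistic, and its main theorem bounds the average moment discrepancy of the minimizer. The existing proof imports a uniform deviation bound for second-order statistics and applies it at every time step. We give a short proof that needs no such bound. Uniform control is required in only one direction, and in that direction the quadratic part of the error has a favorable sign and can be discarded. An ordinary sample mean remains. The only probabilistic result we quote is McDiarmid's inequality, used once. The proof also removes the logarithmic dependence on $T$ and corrects the power of the kernel bound in the confidence term.

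## 1 INTRODUCTION

Proximal causal inference identifies treatment effects under hidden confounding through *bridge functions*, which solve conditional moment equations involving proxies of the confounder (Miao et al., 2018). With time-varying treatments there is one equation per time step, and each involves two consecutive bridges (Ying et al., 2023).

The Maximum Moment Restriction (MMR) approach turns such an equation into a kernel loss (Muandet et al., 2020; Mastouri et al., 2021; Kompa et al., 2022). Neural-PCI (Anonymous, 2026) minimizes the average of the $T$ losses. Its main guarantee, Theorem G.1 of that paper, compares the population loss of the minimizer with the best loss in the class.

The empirical loss is a double sum over trajectories, so the usual symmetrization argument for sample means does not apply directly. Existing analyses treat the double sum with tools for general U-statistics. Those tools ignore a special feature of the MMR loss: it is a squared norm, and so lies above each of its tangents. We show that this fact replaces the U-statistic analysis.

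**Contributions.**

- (i) We prove the joint MMR bound from one tangent inequality, one symmetrization of a sample mean, and one application of McDiarmid's inequality.
- (ii) The resulting bound is sharper. It has no $\log T$ term, and it involves the average of the per-stage complexities instead of a uniform bound on them.
- (iii) Our confidence term is linear in the kernel bound $M_k$, where the original prints $M_k^2$. The printed form follows whenever $M_k\ge1$, and we show that it can fail for small $M_k$.

Section 2 describes the estimator and the obstacle, Section 3 explains the idea, and Section 4 summarizes the results. The complete proof of the main bound is Appendix B.1.

## 2 JOINT MMR ESTIMATION AND THE QUADRATIC BARRIER

We observe independent trajectories $O_1,\dots,O_n$ with common law $P$ and empirical measure $P_n$. A trajectory records treatments $A_t$, proxies $Z_t,W_t$ and covariates $X_t$ for $t=0,\dots,T-1$, followed by an outcome $Y$. Bars denote histories.

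### 2.1 Residuals and the Joint Objective

A parameter $\eta\in\mathcal H$ specifies all the outcome bridges. Write $H_t^A(\eta)$ and $H_t^a(\eta)$ for the stage-$t$ bridge evaluated at the observed and the target treatments, with $H_T^a=Y$. The stage-$t$ residual is

$$r_t^\eta=H_{t+1}^a(\eta)-H_t^A(\eta).$$

At the true parameter $\eta^*$ it has conditional mean zero given $(\bar A_t,\bar Z_t,\bar X_t)$. Let $k_t$ be a kernel on these conditioning variables, viewed as a function of two trajectories. Define the pair loss

$$\ell_\eta(o,o')=\frac1T\sum_{t=0}^{T-1}r_t^\eta(o)\,r_t^\eta(o')\,k_t(o,o'), \tag{1}$$

and the population and empirical losses

$$L(\eta)=\iint\ell_\eta\,dP\,dP,\qquad \hat L(\eta)=\frac1{n^2}\sum_{i,j=1}^n\ell_\eta(O_i,O_j).$$

The discrepancy $d_{k_t}^2(\eta^*,\eta)$ of Theorem G.1 is the stage-$t$ population MMR risk $\mathbb E[r_t^\eta(O)r_t^\eta(O')k_t(O,O')]$, with $O,O'$ independent. Hence

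$$L(\eta)=\frac1T\sum_{t=0}^{T-1}d_{k_t}^2(\eta^*,\eta).$$

The joint estimator $\hat\eta$ minimizes $\hat L(\eta)+\lambda\Omega[\eta]$ over $\mathcal H$, where $\Omega$ is a regularizer.

### 2.2 The Quadratic Barrier

The original proof bounds the absolute difference between empirical and population risk at each stage, uniformly in $\eta$, and then takes a union bound over stages. The uniform bound is taken from Kompa et al. (2022). There it rests on a lemma for U-statistics, with one Rademacher term for each argument of the pair loss, and a separate corollary treats V-statistics. This machinery is needed because both arguments of the pair loss come from the sample.

## 3 ONE-SIDED LINEARIZATION

**Only one direction must be uniform.** A minimizer can be misled in two ways. Some parameter may look better on the sample than it is, or the comparator may look worse than it is. The second possibility concerns one fixed parameter. So only $L-\hat L$ needs a uniform upper bound.

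**In that direction the quadratic term can be dropped.** In any inner product space,

$$\|u\|^2-\|v\|^2=2\langle u-v,u\rangle-\|u-v\|^2\le2\langle u-v,u\rangle. \tag{2}$$

The pair loss defines a positive semidefinite form on signed measures, in which $L(\eta)$ and $\hat L(\eta)$ are the squared lengths of $P$ and $P_n$. With $u=P$ and $v=P_n$, the right side of Eq. (2) is linear in $P_n$. The second argument of the pair loss is now integrated against $P$, so it acts as a fresh trajectory independent of the data.

## 4 THEORETICAL GUARANTEES

We summarize the results as two findings. Appendix A lists the conditions, and Appendices B and C give the formal statements and proofs.

**Notation.** For independent uniform signs $\sigma_i$, the Rademacher complexity of a function class $\mathcal F$ is

$$\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(O_i)\Big|.$$

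Put $\mathcal F_t=\{r_t^\eta:\eta\in\mathcal H\}$ and $\rho_n=\frac1T\sum_t\mathfrak R_n(\mathcal F_t)$. In Neural-PCI, $\mathcal F_t$ is indexed by the active parameters $\mathcal H_t^{\rm act}$, namely the encoder and two heads. We write $\tilde\eta$ for a fixed comparator, such as the best approximator in $\mathcal H$.

**Finding 1: The confidence term does not depend on the horizon.** For bounded residuals and kernels, and a regularizer bounded by $M_\lambda$, with probability at least $1-\delta$,

$$L(\hat\eta)\le L(\tilde\eta)+\lambda M_\lambda+O\Big(\rho_n+\sqrt{\log(2/\delta)/n}\Big).$$

The implied constant depends only on the residual and kernel bounds (Theorem B.1). Corollary B.2 recovers Theorem G.1 from this.

**Finding 2: The error scales linearly with the kernel.** When $\lambda=0$, multiplying every kernel by $c>0$ leaves $\hat\eta$ unchanged and multiplies $L$ by $c$. Our bound scales in the same way. A confidence term proportional to $M_k^2$ does not, and cannot hold for all small $M_k$ (Proposition C.2).

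## 5 CONCLUSION

The joint MMR bound needs only first-order empirical process arguments. Positive semidefiniteness removes the second-order term on the one side where uniformity matters. Treating the time-averaged loss as a single function of the sample then removes the union bound.

## REFERENCES

Anonymous. Neural proximal causal inference for longitudinal data with unmeasured confounding. Manuscript under review for ICLR 2027, 2026.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36(2):844–874, 2008.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

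N. Kallus, X. Mao, and M. Uehara. Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029, 2021. Later version with Z. Zhang.

B. Kompa, D. R. Bellamy, T. Kolokotrones, J. M. Robins, and A. L. Beam. Deep learning methods for proximal inference via maximum moment restriction. In *NeurIPS*, 2022.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Mastouri, Y. Zhu, L. Gultchin, A. Korba, R. Silva, M. Kusner, A. Gretton, and K. Muandet. Proximal causal learning with kernels: Two-stage estimation and moment restriction. In *ICML*, 2021.

A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911, 2019.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

W. Miao, Z. Geng, and E. J. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 105(4):987–993, 2018.

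K. Muandet, W. Jitkrittum, and J. Kübler. Kernel conditional moment test via maximum moment restriction. In *UAI*, 2020.

M. Uehara, J. Huang, and N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. In *ICML*, 2020.

R. von Mises. On the asymptotic distribution of differentiable statistical functions. *Annals of Mathematical Statistics*, 18(3):309–348, 1947.

A. Ying, W. Miao, X. Shi, and E. J. Tchetgen Tchetgen. Proximal causal inference for complex longitudinal studies. *Journal of the Royal Statistical Society Series B*, 85(3):684–704, 2023.

R. Zhang, M. Imaizumi, B. Schölkopf, and K. Muandet. Instrumental variable regression via kernel maximum moment loss. arXiv:2010.07684, 2020.

## APPENDIX

- Appendix A: conditions, and the one quoted inequality.
- Appendix B: the error bound and its proof.
- Appendix C: two conventions in the original statement.
- Appendix D: related work.
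- Appendix E: limitations.

## A REGULARITY CONDITIONS

As in the original theorem, the minimizer $\hat\eta$ is assumed to exist, and it and the suprema below are taken to be measurable.

**Condition 1 (Sampling).** The trajectories are i.i.d. Dependence within a trajectory is unrestricted.

**Condition 2 (Kernels).** Each $k_t$ is a fixed, measurable, symmetric, positive semidefinite kernel with $|k_t|\le M_k$.

**Condition 3 (Boundedness).** For all $t$ and $\eta$, we have $|r_t^\eta|\le B$ and $0\le\Omega[\eta]\le M_\lambda$. Also $\lambda\ge0$.

These conditions hold in the setting of Theorem G.1 with $B=2M$, where $M=M_Y+\sup_\eta\|h^\eta\|_\infty$ is the sum of the bounds on the outcome and on the bridges. Strict positive definiteness is not needed.

**McDiarmid's inequality** (McDiarmid, 1989). *Let $\Phi$ be a function of $n$ independent variables that changes by at most $c$ when any one of them is changed. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

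$$\Phi\le\mathbb E\Phi+c\sqrt{n\log(1/\delta)/2}.$$

## B JOINT MMR ERROR BOUND

**Theorem B.1 (Joint error bound).** *Assume Conditions 1–3, and fix $\tilde\eta\in\mathcal H$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$L(\hat\eta)\le L(\tilde\eta)+\lambda M_\lambda+4BM_k\,\rho_n+B^2M_k\left(\frac1n+\sqrt{\frac{32\log(1/\delta)}{n}}\right). \tag{3}$$

**Corollary B.2 (Theorem G.1 of Anonymous, 2026).** *Take $B=2M$, and let $\mathcal R^{\rm act}$ bound the active-parameter complexities $\mathfrak R_n(\mathcal F_t)$ uniformly in $t$. With $C_1=8M$ and $C_2=24M^2$, with probability at least $1-\delta$,*

$$\frac1T\sum_td_{k_t}^2(\eta^*,\hat\eta)\le\frac1T\sum_td_{k_t}^2(\eta^*,\tilde\eta)+\lambda M_\lambda+C_1\mathcal R^{\rm act}M_k+C_2M_k\sqrt{\frac{\log(2/\delta)}{n}}. \tag{4}$$

*On the same event, each individual $d_{k_t}^2(\eta^*,\hat\eta)$ is at most $T$ times the right side.*

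*Remark B.3 (Comparison with the printed bound).* The last term of the original is $C_2M_k^2\sqrt{\log(2T/\delta)/n}$. Eq. (4) implies that form for every $M_k\ge1$, and an upper bound $M_k$ can always be chosen at least $1$. Appendix C shows that some such restriction is necessary. It also covers other definitions of the active-parameter complexity.

### B.1 Proof of Theorem B.1

Put $b=B^2M_k$, so that $|\ell_\eta|\le b$.

**Step 1: Reduction to an expectation.** Optimality gives $\hat L(\hat\eta)\le\hat L(\tilde\eta)+\lambda M_\lambda$. Therefore

$$L(\hat\eta)-L(\tilde\eta)-\lambda M_\lambda\;\le\;\Phi:=\sup_\eta\{L(\eta)-\hat L(\eta)\}+\hat L(\tilde\eta)-L(\tilde\eta).$$

Changing one trajectory alters fewer than $2n$ of the $n^2$ summands of $\hat L(\eta)$, each by at most $2b$. It thus moves every $\hat L(\eta)$ by at most $4b/n$, and $\Phi$ by at most $8b/n$. By McDiarmid's inequality, with probability at least $1-\delta$,

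$$\Phi\le\mathbb E\Phi+b\sqrt{32\log(1/\delta)/n}.$$

The off-diagonal summands of $\hat L(\tilde\eta)$ have mean $L(\tilde\eta)\ge0$, and the $n$ diagonal ones are at most $b$. So $\mathbb E\hat L(\tilde\eta)-L(\tilde\eta)\le b/n$. It remains to show that

$$\mathbb E\sup_\eta\{L(\eta)-\hat L(\eta)\}\le4BM_k\,\rho_n. \tag{5}$$

**Step 2: Dropping the square.** Let $\nu=P-P_n$. Substituting $P_n=P-\nu$ in $\hat L$ and using the symmetry of $\ell_\eta$ gives

$$L(\eta)-\hat L(\eta)=2\iint\ell_\eta\,d\nu\,dP-\iint\ell_\eta\,d\nu\,d\nu\;\le\;2\iint\ell_\eta\,d\nu\,dP. \tag{6}$$

The inequality holds because the discarded integral is the average over $t$ of the squared RKHS norms $\big\|\int r_t^\eta(o)\,k_t(o,\cdot)\,d\nu(o)\big\|^2$.

**Step 3: Symmetrizing the linear term.** Let $O_0,O_1',\dots,O_n'$ be further independent draws from $P$. The right side of Eq. (6) is the conditional mean, given the data, of

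$$\frac2n\sum_{i=1}^n\big\{\ell_\eta(O_i',O_0)-\ell_\eta(O_i,O_0)\big\}.$$

Moving the supremum over $\eta$ inside this conditional mean can only increase it. Exchanging $O_i$ with $O_i'$ preserves the joint law and negates the $i$th summand, so we may insert independent signs $\sigma_i$. The triangle inequality, followed by Eq. (1) and $|r_t^\eta(O_0)|\le B$, then gives

$$\begin{aligned}
\mathbb E\sup_\eta\{L(\eta)-\hat L(\eta)\}
&\le4\,\mathbb E\sup_\eta\Big|\frac1n\sum_i\sigma_i\,\ell_\eta(O_i,O_0)\Big|\\
&\le\frac{4B}{T}\sum_t\mathbb E\sup_\eta\Big|\frac1n\sum_i\sigma_i\,k_t(O_i,O_0)\,r_t^\eta(O_i)\Big|.
\end{aligned}$$

Fix $t$ and condition on $O_0,\dots,O_n$. The weights $w_i=k_t(O_i,O_0)$ are now constants in $[-M_k,M_k]$. The function

$$w\longmapsto\mathbb E_\sigma\sup_\eta\Big|\frac1n\sum_i\sigma_iw_i\,r_t^\eta(O_i)\Big|$$

is convex, so its maximum over the cube $[-M_k,M_k]^n$ is attained at a vertex. By symmetry of the signs, every vertex gives the same value as $(M_k,\dots,M_k)$. The $t$th expectation is therefore at most $M_k\mathfrak R_n(\mathcal F_t)$, which proves Eq. (5). ∎

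### B.2 Proof of Corollary B.2

For $a\ge0$, the Cauchy–Schwarz inequality gives

$$a+\sqrt{32\log(1/\delta)}\le\sqrt{32+a^2/\log2}\;\sqrt{\log(2/\delta)}. \tag{7}$$

At $a=1$ the first factor on the right is less than $6$. Substituting $B=2M$, $\rho_n\le\mathcal R^{\rm act}$ and $1/n\le1/\sqrt n$ in Eq. (3) yields Eq. (4). The claim about individual stages holds because all the discrepancies are nonnegative. ∎

### B.3 The Treatment Bridge

The same proof covers the joint objective for the treatment bridges $Q_t$. The moment now has three components, $(f_{t,1}^\eta,f_{t,2}^\eta,f_{t,3}^\eta)=(Q_t,-Q_{t-1},-Q_{t-1})$. Let $v_{t,1},v_{t,2},v_{t,3}$ denote $(\bar A_t,\bar W_t,\bar X_t)$ with the last treatment left as observed, set to $1$, and set to $0$. The pair loss is

$$\ell_\eta(o,o')=\frac1T\sum_t\sum_{p,q=1}^3f_{t,p}^\eta(o)\,f_{t,q}^\eta(o')\,k_t\big(v_{t,p}(o),v_{t,q}(o')\big).$$

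Take $B\ge\max_t\sum_p\sup_\eta\|f_{t,p}^\eta\|_\infty$. Then $|\ell_\eta|\le b$, and Step 1 is unchanged. Step 2 holds with $\sum_pf_{t,p}^\eta(o)\,k_t(v_{t,p}(o),\cdot)$ as the integrand in the norm. Step 3 applies to each pair $(p,q)$, and the sum over $q$ contributes the factor $B$. So Eq. (3) holds with $\rho_n=\frac1T\sum_{t,p}\mathfrak R_n(\{f_{t,p}^\eta:\eta\in\mathcal H\})$.

## C CONVENTIONS IN THE ORIGINAL STATEMENT

Anonymous (2026) writes $\mathcal R_n(\mathcal H_t^{\rm act})$ without a defining formula. We have read it as the complexity of the residuals indexed by the active parameters, which is how the original proof uses it. It could instead refer to the individual bridge outputs, and it could be defined without the absolute value. These choices affect only the constants, which Theorem G.1 allows to be any functions of $M$.

**Proposition C.1 (Other definitions of complexity).** *Suppose $\mathcal R^{\rm act}$ bounds, uniformly in $t$, the Rademacher complexity of either the residual classes or the bridge-output classes, with or without the absolute value. Then Eq. (4) holds with $C_1=32M$ and $C_2=34M^2$.*

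*Proof.* Write $\mathfrak R_n^+\le\mathfrak R_n$ for the complexity without the absolute value, and put $S_f=\frac1n\sum_i\sigma_if(O_i)$. For a fixed $f_0\in\mathcal F_t$,

$$\sup_f|S_f|\le|S_{f_0}|+\sup_f(S_f-S_{f_0})+\sup_f(S_{f_0}-S_f),$$

because both suprema on the right are nonnegative. Taking expectations gives $\mathfrak R_n(\mathcal F_t)\le B/\sqrt n+2\mathfrak R_n^+(\mathcal F_t)$.

The quantity $\mathfrak R_n^+$ is subadditive, is unchanged by negating a class, and vanishes on the singleton $\{Y\}$. Hence $\mathfrak R_n^+(\mathcal F_t)\le2\mathcal R^{\rm act}$ under each definition, and $\rho_n\le4\mathcal R^{\rm act}+B/\sqrt n$. Insert this in Eq. (3) and apply Eq. (7) with $a=5$, for which the first factor is less than $8.5$. ∎

**Proposition C.2 (The factor $M_k^2$ fails for small kernels).** *There are no constants $C_1,C_2$ depending only on $M$ for which Eq. (4), with last term $C_2M_k^2\sqrt{\log(2T/\delta)/n}$, holds with probability at least $1-\delta$ for all $M_k>0$, $n$ and $\delta$.*

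*Proof.* Take $T=1$, $\lambda=0$, constant proxies and covariates, and a fair binary treatment. Let $Y\in\{-1,1\}$ be independent of the treatment, with $P(Y=-1)=1/4$. Use the strictly positive definite kernel $c\,\mathbf 1\{a=a'\}$, so that $M_k=c$, and the two constant bridges $h^\eta\equiv\eta\in\{-\frac12,\frac12\}$.

Then $M=3/2$ and $L(\eta)=\frac c2(\frac12-\eta)^2$, so $L(\tilde\eta)=0$ at $\tilde\eta=\frac12$. Under each definition above, the complexity is at most $3/(2\sqrt n)$. With probability $4^{-n}$ every observed outcome is $-1$, in which case $\hat\eta=-\frac12$ and $L(\hat\eta)=c/2$.

Choose $n$ with $3C_1/(2\sqrt n)\le1/4$, set $\delta=4^{-n}/2$, and choose $c$ with $C_2\,c\sqrt{\log(2/\delta)/n}<1/4$. The proposed bound is then below $c/2$, so it fails with probability at least $2\delta$. ∎

## D RELATED WORK

**MMR error bounds.** The closest earlier result is Theorem 1 of Kompa et al. (2022) with its V-statistic corollary, on which the Neural-PCI proof rests. Their sharper bound already averages over the second kernel argument outside the supremum, and our $O_0$ plays the same role. Their bound has two Rademacher terms, at sample sizes $n-1$ and $n$. Eq. (6) leaves only one process to control, and it acts on the V-statistic directly. The squared-norm form of the loss is standard (Muandet et al., 2020; Zhang et al., 2020).

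**General second-order statistics.** Clémençon et al. (2008) use the permutation representation of Hoeffding (1963) to reduce a U-process to $\lfloor n/2\rfloor$ independent pairs. To reach Eq. (4) that way, one must also remove the diagonal, apply a nonlinear contraction inequality to the product of two residuals, and compare complexities at different sample sizes. Maurer & Pontil (2019) cover V-statistics through a general theorem on weakly interacting functions, proved using Slepian's lemma. It yields Gaussian complexities, whose conversion to Rademacher complexities can cost a factor $\sqrt{\log n}$. These approaches allow indefinite pair losses. Ours avoids their extra steps by using positive semidefiniteness.

**Minimax analyses.** Uehara et al. (2020) and Kallus et al. (2021) treat losses of this type as suprema over critic functions. That view leads to a process indexed by both the hypothesis and the critic, and hence to the complexity of a product class. In Step 3 the kernel contributes only fixed weights.

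**Classical ingredients.** The identity in Eq. (6) is the expansion of a quadratic statistic due to von Mises (1947) and Hoeffding (1948). Combining symmetrization with bounded differences is the standard Rademacher argument (Bartlett & Mendelson, 2002). The vertex argument is the usual proof of Kahane's contraction principle (Ledoux & Talagrand, 1991, Chapter 4). Our contribution is to observe that the sign of the remainder makes these ingredients sufficient. We know of no earlier proof of the MMR bound that proceeds this way.

## E LIMITATIONS

Like Theorem G.1, our result concerns a global minimizer of the joint objective with fixed kernels. It does not analyze training with gradient blocking or sample-dependent normalization.

The bound controls moment discrepancies. We neither use nor assert the conversion to $L^2$ and treatment-effect errors in Remark G.3 and Corollary G.4 of Anonymous (2026), which needs a separate argument. For example, adding the same constant to all the true outcome bridges leaves every residual except the last unchanged. The discrepancies at two adjacent stages can therefore vanish while the bridge error does not.
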